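\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\CT}{{\mathcal C}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\GG}{{\mathcal G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Spectral recovery in infinite dimensions]
{Prony's method and spectral recovery in infinite dimensional dynamical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

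\begin{abstract}
Suppose that an unknown bounded operator $B$ on a Hilbert space drives an unknown state $x$, and that one sensor $A$ records the numbers $Ax,ABx,\dots,AB^{N-1}x$. In finite dimensions, Aldroubi and Krishtal recovered the observable spectrum of $B$ from such samples by a form of Prony's method. We treat the infinite dimensional problem, where no annihilating polynomial need exist. For every $B$ and almost every $x$, all observable eigenvalues not enclosed by the essential spectrum can be recovered, with multiplicities, without spurious values, and with no knowledge of $B$. The error for a simple eigenvalue $\lambda$ is at most $e^{-Ng(\lambda)+o(N)}$, where $g$ is the Green function of the essential spectrum. This exponent is optimal, and enclosed eigenvalues cannot be recovered in general. For Gaussian $x$, Prony's method itself, with its nodes of negligible amplitude deleted, recovers the eigenvalues outside the convex hull of the essential spectrum of every $B$. For normal $B$ it needs no convex hull, attains the optimal exponent, and also detects the continuous spectrum. In particular, for self-adjoint $B$ its output converges almost surely to the whole observable spectrum.
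\end{abstract}
\maketitle

\section{Introduction.}

A sensor that stays in one place and keeps recording can stand in for many sensors that record once. Dynamical sampling makes this exchange precise for states that evolve under a linear operator \cite{ADK,ACKM}. When the operator is also unknown, the first thing to ask for is its spectrum. Aldroubi and Krishtal \cite{AK} settled this for matrices: for almost every initial state, the time samples at one location determine every eigenvalue observable from that location. Their algorithm computes an annihilating polynomial of a Krylov subspace and contains Prony's method as a special case. They named two directions for further work, the infinite dimensional problem and the use of Lanczos type processes. This paper concerns both.

Several extensions of \cite{AK} are known. Tang \cite{T} treated convolution operators on $\ell^2(\ZZ)$ sampled on a sublattice. Beinert and Hasannasab \cite{BH} used infinitely many sensors, each of which sees finitely many eigenvectors. There are versions for affine systems \cite{CT} and for Banach modules \cite{KP}, and related convergence theorems for the Hankel dynamic mode decomposition \cite{AM}. In these results each sequence passed to the algorithm satisfies a finite linear recurrence. The samples of a general operator at one location satisfy none.

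Without a recurrence, Prony's method computes the poles of the diagonal Pad\'e approximants of the generating function of the samples. These approximants converge in capacity when the singular set has capacity zero \cite{Po,St}. They also converge for Cauchy transforms of sufficiently regular measures on the line with finitely many added poles \cite{BY}. In general they diverge \cite{Lu,Ra}. The positive results do not cover a typical state even for a self-adjoint operator with continuous spectrum, because the relevant measure is then rough and not positive. For random power series, the clustering of Pad\'e zeros and poles was studied in \cite{DV}.

We show that the phrase ``for almost every state'' remains sufficient in infinite dimensions. Let us fix the notation and say what is to be recovered.

The \emph{evolution operator} $B$ is a bounded operator on a separable, infinite dimensional complex Hilbert space $H$. The \emph{sampler} $A:H\to\CC$ is a bounded linear functional. The \emph{dynamical samples} of a state $x$ are
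\begin{equation}\label{samples}
y_\ell=AB^\ell x,\qquad \ell=0,1,\dots
\end{equation}
Let $U$ be the unbounded component of the set of $z\in\CC$ for which $z-B$ is Fredholm. Then $K_0=\CC\setminus U$ is the essential spectrum with its holes filled. The points of $\sigma(B)\cap U$ are isolated eigenvalues whose Riesz projections $P_\lambda$ have finite rank. Put $P_\lambda=0$ at the other points of $U$, and
\[
m(\lambda)=\min\{m\ge0:\ A(B-\lambda)^mP_\lambda=0\},\qquad\lambda\in U.
\]
We call $\lambda$ an \emph{observable eigenvalue} if $m(\lambda)\ge1$. For a matrix, $m(\lambda)$ is the multiplicity of $\lambda$ as a root of the $A$-altered minimal polynomial of \cite{AK}.

For a compact set $K$ with connected complement, $g_K>0$ denotes the Green function of the complement with pole at infinity. It is identically $+\infty$ if $K$ has capacity zero. We refer to \cite{Rn} for potential theory.

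\begin{defn}\label{defrec}
Let $K\supseteq K_0$ be such a set, and let $Z_N$ be finite multisets computed from $y_0,\dots,y_{N-1}$. We say that they \emph{recover the spectrum outside $K$} if the following holds for every closed set $F\subset\CC$ that misses $K$ and has no observable eigenvalue on its boundary. For all large $N$, the multiset $Z_N\cap F$ consists of one cluster of exactly $m(\lambda)$ points for each observable $\lambda\in F$, and of nothing else. Moreover, the largest distance $\varepsilon_N(\lambda)$ from $\lambda$ to a point of its cluster satisfies
\begin{equation}\label{rate}
\limsup_{N\to\infty}\varepsilon_N(\lambda)^{1/N}\le e^{-g_K(\lambda)/m(\lambda)} .
\end{equation}
\end{defn}

The rest of the paper proceeds as follows. Section \ref{sec2} introduces truncated annihilators and proves the probabilistic estimates for them. In Section \ref{sec3} we show that, for Gaussian states, Prony's method recovers the spectrum outside the convex hull of $K_0$ for every $B$, and outside $K_0$ for normal $B$ (Theorem \ref{main}). In Section \ref{sec4} we show that the same algorithm finds the continuous spectrum of a normal operator (Theorem \ref{cont}). Section \ref{sec5} determines the limits of recovery by any method. A single rule recovers the spectrum outside $K_0$ for every $B$ and almost every $x$ (Theorem \ref{univ}). Neither the exponent for simple eigenvalues (Theorem \ref{lower}) nor the filling of the holes (Example \ref{hole}) can be improved. Throughout, the samples are exact.

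\section{Krylov subspaces and truncated annihilators}\label{sec2}

In Sections \ref{sec2}--\ref{sec4} we assume that $A,AB,AB^2,\dots$ are linearly independent. Otherwise an annihilating polynomial exists and the method of \cite{AK} applies. For a polynomial $p$ in the variable $t$ we write
\[
L(p)=Ap(B)x,\qquad \|p\|=\|Ap(B)\|.
\]
Thus $L$ is known from the samples, while the Hilbert norm $\|\cdot\|$ is not.

\begin{defn}\label{adm}
Let $\xi=(\xi_j)$ be independent standard Gaussian variables, all real or all complex. A random state $x=x_0+\Lambda\xi$ is \emph{admissible} if $x_0\in H$, the operator $\Lambda:\ell^2\to H$ is bounded with dense range, and for some $C$ and all polynomials $p$
\begin{equation}\label{admeq}
\|p\|\le C(1+\deg p)^C\|p\|_\Lambda,\qquad\text{where }\|p\|_\Lambda=\|Ap(B)\Lambda\|.
\end{equation}
\end{defn}

We use $x$ only through the Gaussian variables $\phi x=\phi x_0+\sum_j\xi_j\,\phi\Lambda e_j$, where $\phi$ is a bounded functional. So $\Lambda\xi$ need not belong to $H$.

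\begin{exmp}\label{exadm}
Let $\Lambda$ be a nonzero multiple of a unitary operator. Then $x$ is an arbitrary state plus an arbitrarily weak white noise, and it is admissible for all $A$ and $B$. We call such a state \emph{white}.

For another example, let $H=\ell^2(\ZZ^d)$ and $Ax=x(0)$, and let $B$ have finite range, that is, $B_{ij}=0$ for $|i-j|>R$. The functional $Ap(B)$ is supported in $\{|j|\le R\deg p\}$. Hence $x(j)=x_0(j)+\epsilon(1+|j|)^{-d}\xi_j$, $\epsilon>0$, is admissible. This state lies in $H$ almost surely.
\end{exmp}

Until the end of Section \ref{sec4}, the state $x$ is admissible. We write $X_n\preceq Y_n$ if $X_n\le n^CY_n$ for all large $n$. The constants may depend on the outcome of $\xi$ and on fixed sets, but not on $n$.

\begin{defn}
Suppose that $\Delta_n=\det(y_{i+j})_{i,j=0}^{n-1}\ne0$. The \emph{truncated annihilator} $q_n$ is the monic polynomial of degree $n$ such that $Aq_n(B)$ vanishes on the Krylov subspace ${\rm span}\{x,\dots,B^{n-1}x\}$, that is,
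\begin{equation}\label{orth}
L(q_nt^k)=0,\qquad k=0,\dots,n-1.
\end{equation}
Its roots are called \emph{nodes}. If they are simple, their \emph{amplitudes} are the numbers $w_\zeta$ for which
\begin{equation}\label{quad}
L(p)=\sum_{q_n(\zeta)=0}w_\zeta\,p(\zeta),\qquad\deg p<2n.
\end{equation}
\end{defn}

The equations \eqref{quad} with $\deg p<n$ determine the amplitudes, and the others follow by division by $q_n$. The amplitudes are nonzero because $\Delta_n\neq0$. Only $y_0,\dots,y_{2n-1}$ are involved, and the coefficients of $\Delta_nq_n$ are homogeneous polynomials of degree $n$ in these samples. We put
\[
h_n=L(q_n^2)=\Delta_{n+1}/\Delta_n,\qquad \eta_n=\|q_n^2\|,\qquad \beta_\zeta=w_\zeta\,q_n'(\zeta)^2 .
\]

Let $f(z)=A(z-B)^{-1}x$, so that $f(z)=\sum y_\ell z^{-\ell-1}$ near infinity. The Gaussian series defining $f$ converges locally uniformly in $(U\setminus\sigma(B))\cup\{\infty\}$ almost surely \cite[Lemma 2.2.3]{HKPV}. The principal part of $f$ at $\lambda\in U$ is $\sum_jA(B-\lambda)^jP_\lambda x\,(z-\lambda)^{-j-1}$. Since $\Lambda$ has dense range, $f$ is almost surely meromorphic in $U$ with a pole of order exactly $m(\lambda)$ at each $\lambda$.

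For a polynomial $p$, the function $\CT[p](z)=Ap(B)(z-B)^{-1}x$ equals $pf$ minus its polynomial part at infinity. Put
\[
\pi_n(z)=\sum_\zeta\frac{w_\zeta}{z-\zeta},\qquad r_n=\CT[q_n],\qquad\psi_n=\CT[q_n^2].
\]
By \eqref{quad} we have $f-\pi_n=O(z^{-2n-1})$, and $q_n\pi_n$ is a polynomial. Therefore
\begin{equation}\label{ident}
r_n=q_n(f-\pi_n)=O(z^{-n-1}),\qquad \psi_n=q_nr_n=h_nz^{-1}+O(z^{-2}).
\end{equation}
At a node $\zeta\in U$ that is not a pole of $f$, this gives $r_n(\zeta)=-w_\zeta q_n'(\zeta)$, and so
\begin{equation}\label{weights}
\psi_n'(\zeta)=-\beta_\zeta,\qquad w_\zeta=r_n(\zeta)^2/\beta_\zeta .
\end{equation}

\begin{lem}\label{apriori}
Fix $\lambda\in\CC$. The following hold almost surely.
\begin{enumerate}
\item For every $n$ we have $\Delta_n\ne0$, and the nodes are simple and different from $\lambda$.
\item For every closed set $F\subset U\setminus\sigma(B)$ there is $C$ such that for all polynomials $p$
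\[
|L(p)|+\sup_F|\CT[p]|\le C(1+\deg p)\|p\|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The functionals $AB^\ell\Lambda$, $\ell<2n$, are linearly independent, and so are their restrictions to some finite set of coordinates. Conditioning on the other coordinates of $\xi$, we see that a nonzero polynomial in $y_0,\dots,y_{2n-1}$ is almost surely nonzero. Apply this to $\Delta_n$, to $\Delta_nq_n(\lambda)$, and to the discriminant of $\Delta_nq_n$. None of them vanishes when $y_\ell$ is the sum of the $\ell$-th powers of $n$ distinct numbers other than $\lambda$. This proves (1).

Let $p_j$, $\deg p_j=j$, be orthonormal for $\|\cdot\|$. Then $\EE|L(p_j)|^2\le C$ and $\EE|\CT[p_j](z)|^2\le C\|(z-B)^{-1}\|^2$. By the sub-mean value inequality, the variables $M_j=|L(p_j)|+\sup_F|\CT[p_j]|$ have bounded second moments. Hence $\sum_j(1+j)^{-2}M_j^2<\infty$ almost surely. Now expand $p$ in the $p_j$ and use the Cauchy--Schwarz inequality. A countable family of sets $F$ suffices.
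\end{proof}

We also need lower bounds for $h_n$ and $\beta_\zeta$. They will come from differentiation with respect to the samples.

\begin{lem}\label{var}
Let the samples depend smoothly on a parameter, with $\Delta_n\neq0$ and simple nodes, and let a dot denote the derivative. If $q_n(z)\ne0$, let $s_z$ be the polynomial $(1-q_n(t)/q_n(z))/(z-t)$. Then $\pi_n(z)=L(s_z)$ and
\[
\dot h_n=\dot L(q_n^2),\qquad
\beta_\zeta\dot\zeta=\dot L\Big(\frac{q_n^2}{t-\zeta}\Big),\qquad
\dot\pi_n(z)=\dot L\big(2s_z-(z-t)s_z^2\big).
\]
\end{lem}

\begin{proof}
Since $\deg\dot q_n<n$, we have $L(q_n\dot q_n)=0$, which gives the first formula. By \eqref{quad},
\[
\dot L(p)=\sum_\zeta\big(\dot w_\zeta\,p(\zeta)+w_\zeta\dot\zeta\,p'(\zeta)\big),\qquad\deg p<2n.
\]
The choice $p=q_n^2/(t-\zeta)$ gives the second formula. The polynomial $s_z$ agrees with $1/(z-t)$ at the nodes. The polynomial $2s_z-(z-t)s_z^2=(1-q_n(t)^2/q_n(z)^2)/(z-t)$ does so together with its first derivative. The remaining claims follow.
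\end{proof}

Let $\xi'$ be an independent copy of $\xi$, and consider the samples of
\begin{equation}\label{circle}
x(\theta)=x_0+\Lambda(\xi\cos\theta+\xi'\sin\theta),\qquad-\pi<\theta<\pi.
\end{equation}
The law of the pair $(L,\dot L)$ does not depend on $\theta$. At $\theta=0$ we have $\dot L(p)=Ap(B)\Lambda\xi'$. The real or the imaginary part of this variable has variance at least $\|p\|_\Lambda^2/2$. So for any polynomial $p$ determined by $\xi$,
\begin{equation}\label{anti}
\PP\big(|\dot L(p)|\ge\tfrac12\|p\|_\Lambda\ \big|\ \xi\big)\ge\tfrac13 .
\end{equation}
The next lemma, with its proof by rotation, is a form of Kane's anticoncentration inequality \cite{Ka}.

\begin{lem}\label{kane}
Let $\Phi$ be a quotient of two nonzero polynomials of degree at most $k$ in the samples, and let $p$ be the polynomial, depending on the samples, for which $\dot\Phi=\dot L(p)$. Then $\PP(\|p\|_\Lambda>T|\Phi|)\le Ck^2/T$ for $T>0$, with an absolute constant $C$.
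\end{lem}

\begin{proof}
Along \eqref{circle}, $\Phi$ is almost surely a quotient of two nonzero polynomials of degree at most $2k$ in $e^{i\theta}$. Hence $|\dot\Phi/\Phi|\le\sum_j|e^{i\theta}-a_j|^{-1}$, with at most $4k$ terms. This exceeds $T/2$ only if $|e^{i\theta}-a_j|<8k/T$ for some $j$, which happens on a set of $\theta$ of length $O(k^2/T)$. Taking expectations gives $\PP(|\dot\Phi|>T|\Phi|/2)=O(k^2/T)$ at $\theta=0$. It remains to use \eqref{anti}.
\end{proof}

\begin{prop}\label{key}
Fix $\lambda\in\CC$. Almost surely, uniformly over the nodes $\zeta$,
\begin{equation}\label{keyeq}
\eta_n\preceq|h_n|\qquad\text{and}\qquad
\eta_n\preceq|\beta_\zeta|\,|\zeta-\lambda|^{1/2}(1+|\zeta|)^2 .
\end{equation}
\end{prop}

\begin{proof}
Apply Lemma \ref{kane} with $\Phi=h_n$, $p=q_n^2$ and $T=n^4$. The Borel--Cantelli lemma and \eqref{admeq} give the first inequality.

For the second we bound the distance that the nodes travel along \eqref{circle}. Fix $\xi$ and $\xi'$ outside a null set. Except at finitely many $\theta$, which we discard, the nodes are simple and analytic in $\theta$. For $a\in\RR$, let $\mathcal N(a)$ be the number of pairs $(\theta,\zeta)$ in which $\zeta$ is a node at $\theta$ and $\re(\zeta-\lambda)=a$. By Sard's theorem, for almost every $a$ all these pairs have $\re\dot\zeta\ne0$. With $\tau=\tan(\theta/2)$, they then give distinct isolated points of the set
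\[
\{(\tau,b)\in\RR^2:\ (1+\tau^2)^n\Delta_nq_n(\lambda+a+ib)=0\}.
\]
This set is defined by two real polynomials of degree at most $3n$. By Milnor's theorem \cite{Mi}, a subset of $\RR^2$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)$ components. So $\mathcal N(a)\le18n^2$ for almost every $a$.

The function $\kappa(a)=|a|^{-1/2}(1+|a|)^{-1}$ is integrable on $\RR$ and decreases in $|a|$. A change of variables gives
\[
\int_{-\pi}^{\pi}\sum_\zeta|\re\dot\zeta|\,\kappa(|\zeta-\lambda|)\,d\theta\le\int_\RR\mathcal N(a)\kappa(a)\,da\le Cn^2 .
\]
The same holds for the imaginary parts. Taking expectations and using Lemma \ref{var} and \eqref{anti}, we obtain
\[
\EE\sum_\zeta\frac{\kappa(|\zeta-\lambda|)}{|\beta_\zeta|}\,\Big\|\frac{q_n^2}{t-\zeta}\Big\|_\Lambda\le Cn^2 .
\]
Almost surely, the sum is therefore at most $n^4$ for large $n$. We conclude by \eqref{admeq} and the inequality $\eta_n\le\|B-\zeta\|\,\|q_n^2/(t-\zeta)\|$.
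\end{proof}

\begin{rem}
For $x\in H$, the polynomial $q_n$ is the characteristic polynomial of the tridiagonal matrix produced by $n$ steps of the two-sided Lanczos process started from $x$ and $A$. The nodes are thus Lanczos Ritz values, computed from the samples alone. In this sense the next two sections answer the question in \cite[Remark 2.2]{AK}.
\end{rem}

\section{Spectral recovery for bounded operators by Prony's method}\label{sec3}

We study the following algorithm. It uses $N=2n$ samples and no other information.

\medskip
\emph{Step I}. Solve the Hankel system \eqref{orth} for $q_n$. Find the nodes, and find their amplitudes from \eqref{quad}.

\emph{Step II}. Output $Z_{2n}=\{\zeta:\ q_n(\zeta)=0,\ |w_\zeta|\ge e^{-\sqrt n}\}$.
\medskip

In this section $K=K_0$ if $B$ is similar to a normal operator, and $K$ is the convex hull of $K_0$ otherwise. We put $\delta_n=e^{-\log^2n}$. This tends to zero faster than any power of $n$, but $\delta_n=e^{-o(n)}$.

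Call a domain $G\ni\infty$ \emph{good} if $\overline G\subset U\cup\{\infty\}$ and $\partial G$ consists of finitely many smooth Jordan curves that miss $\sigma(B)$. We write $g^G(z,\zeta)$ for its Green function, $g^G(z)=g^G(z,\infty)$, and
\[
\mu_G(z)=\prod_{\lambda\in G\cap\sigma(B)}(z-\lambda)^{m(\lambda)}.
\]
The complement of $K$ is exhausted by good domains, and along an exhaustion $g^G$ increases to $g_K$.

We first show that there are few spurious nodes.

\begin{prop}\label{few}
Almost surely, every closed set $F\subset U$ contains $O(\log n)$ nodes, and $\max_\zeta|\zeta|\preceq1$. Moreover, for every $\lambda\in U$,
\begin{equation}\label{psilow}
\max_{|z-\lambda|=\delta_n}|\psi_n(z)|\ge\eta_ne^{-o(n)} .
\end{equation}
\end{prop}

\begin{proof}
Take a good domain $G$ containing $F$ and $\lambda$, and put
\[
u_n(z)=\log|\psi_n(z)/h_n|+g^G(z)-\sum_{\lambda'\in G\cap\sigma(B)}m(\lambda')\,g^G(z,\lambda').
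\]
By \eqref{ident}, $u_n$ is subharmonic in $G$, and $u_n(\infty)$ is finite and independent of $n$. By Lemma \ref{apriori} and \eqref{keyeq}, $u_n\le C\log n$ on $\partial G$. Since $\mu_G\psi_n$ is $q_n$ times an analytic function, $u_n$ remains subharmonic after we add $g^G(z,\zeta)$ for every node $\zeta\in G$. The maximum principle, applied at infinity, gives
\[
\sum_{\zeta\in G}g^G(\zeta)\le C\log n .
\]
The function $g^G$ has a positive lower bound on $F$, and $g^G(\zeta)\ge\log|\zeta|-C$. The first two claims follow.

Remove the disc $|z-\lambda|\le\delta_n$ from $G$. Comparison with $g^G(\cdot,\lambda)$ shows that its boundary has harmonic measure at least $c/\log(1/\delta_n)$ at infinity. By the two constants theorem, the maximum of $u_n$ on this circle is at least $-C\log^3n$. Together with $\eta_n\preceq|h_n|$, this gives \eqref{psilow}.
\end{proof}

Next we need to bound $r_n$ by $\sqrt{\eta_n}$. For a non-normal operator, $\|q\|^2$ can be much larger than $\|q^2\|$, so Lemma \ref{apriori} does not give this directly. We will multiply $q$ by a second polynomial, obtained from a Fej\'er--Riesz factorization. For $n=1$ the following lemma is close to Kato's form of the Hardy--Littlewood--P\'olya inequality \cite{Kt}.

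\begin{lem}\label{half}
Let $\Pi$ be an open half-plane, let $q$ be monic of degree $n\ge1$, and let $\eta>0$. There are a monic polynomial $s$ of degree $n$ and functions $u,v$, analytic and bounded by $1$ in $\Pi$, such that
\[
qs=uq^2+\eta v\ \text{ in }\Pi,\qquad |s|\ge\sqrt\eta\ \text{ outside }\Pi .
\]
Every root of $s$ is within $\eta^{1/(2n)}$ of a root of $q$ or of its mirror image in $\partial\Pi$.
\end{lem}

\begin{proof}
After a rigid motion, $\Pi$ is the upper half-plane. Write $p^\#(t)=\overline{p(\bar t)}$. The monic polynomial $qq^\#+\eta$ is positive on $\RR$. So it equals $ss^\#$, where $s$ is monic with all its roots in $\Pi$. Put $u=q^\#/s^\#$ and $v=q/s^\#$. Then $uq^2+\eta v=qs$. On $\RR$ we have $|s|^2=|q|^2+\eta$. The maximum principle for $u$ and $v$ in $\Pi$, and for $1/s$ in the lower half-plane, gives the bounds. The last claim holds because $|qq^\#|=\eta$ at a root of $s$.
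\end{proof}

\begin{prop}\label{second}
Almost surely, for every good domain $G$ with $\overline G\cap K=\emptyset$,
\begin{equation}\label{rdecay}
|\mu_G(z)r_n(z)|\preceq\sqrt{\eta_n}\,e^{-(n-\deg\mu_G)g^G(z)}\qquad\text{uniformly in }G .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{ident}, $\log|\mu_Gr_n|+(n-\deg\mu_G)g^G$ is subharmonic in $G$. Since $\partial G$ is compact, it suffices to prove that $|r_n|\preceq\sqrt{\eta_n}$ in a neighborhood of each point $z_0\notin K\cup\sigma(B)$.

If $B$ is similar to a normal operator, we pass to an equivalent inner product in which it is normal. By the spectral theorem, $\|p\|^2=\int|p|^2d\nu$ for a positive measure $\nu$. Then $\|q_n\|^2\le\|A\|\eta_n$ by the Cauchy--Schwarz inequality, and Lemma \ref{apriori} applies.

Otherwise $K$ is convex. Choose an open half-plane $\Pi\supset K$ with $z_0\notin\overline\Pi$ and $\partial\Pi\cap\sigma(B)=\emptyset$. The spectral subspace of $\sigma(B)\setminus\Pi$ has finite dimension $k$. Let $\mu$ be the characteristic polynomial of $B$ on this subspace, and note that $\mu(z_0)\ne0$. Apply Lemma \ref{half} to $q_n$ and $\eta_n$. Integrating over a fixed contour in $\Pi$ around $\sigma(B)\cap\Pi$, put
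\[
S_u=\frac1{2\pi i}\oint\mu(z)u(z)(z-B)^{-1}dz,
\]
and define $S_v$ in the same way. These operators are bounded uniformly in $n$. Since $\mu(B)$ vanishes on the remaining spectral subspace, $(\mu sq_n)(B)=q_n(B)^2S_u+\eta_nS_v$. Hence
\begin{equation}\label{prod}
\|\mu sq_n\|\le C\eta_n .
\end{equation}

We have $\mu sr_n=\CT[\mu sq_n]+Q$, where $Q$ is the polynomial part at infinity of $\mu sr_n=\mu\psi_ns/q_n$. In particular $\deg Q<k$. The nodes have modulus $\preceq1$ by Proposition \ref{few}. Since $\eta_n\le\|A\|(\|B\|+\max|\zeta|)^{2n}$, the roots of $s$ also have modulus $\preceq1$. Take a circle $|z|=n^C$ whose radius is at least $n$ times all these moduli. On it $|s/q_n|\le\big(\frac{n+1}{n-1}\big)^n\le9$ and $|\mu\psi_n|\preceq\eta_n$. By Cauchy's estimate, the coefficients of $Q$ have modulus $\preceq\eta_n$.

Together with \eqref{prod} and Lemma \ref{apriori}, this gives $|\mu sr_n|\preceq\eta_n$ near $z_0$. There $|s|\ge\sqrt{\eta_n}$ and $\mu$ is bounded away from zero.
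\end{proof}

We can now describe the nodes near a given point.

\begin{prop}\label{local}
Fix $\lambda\notin K$ and $0<a<g_K(\lambda)$, and let $m=m(\lambda)$. Almost surely, for all large $n$ the disc $|z-\lambda|\le2\delta_n$ contains exactly $m$ nodes, and
\begin{equation}\label{pade}
|f(z)-\pi_n(z)|\le e^{-2an}\qquad\text{for }|z-\lambda|=\delta_n .
\end{equation}
If $m\ge1$, these nodes are within $e^{-2an/m}$ of $\lambda$, and their amplitudes are bounded away from zero.
\end{prop}

\begin{proof}
We may assume $\lambda=0$. Choose $a'>a$, a good domain $G$ as in Proposition \ref{second}, and $0<\rho<\frac12$, so that the disc $|z|\le2\rho$ lies in $G$, contains no nonzero point of $\sigma(B)$, and has $g^G\ge a'$. By Lemma \ref{apriori}, the maximum principle and \eqref{rdecay},
\begin{equation}\label{disc}
|z^m\psi_n|\preceq\eta_n,\qquad|z^mr_n|\preceq\sqrt{\eta_n}\,e^{-a'n}\qquad\text{for }|z|\le2\rho .
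\end{equation}

First we show that at most $m$ nodes satisfy $|\zeta|\le2\delta_n$. Let $\gamma_n$ be the monic polynomial whose roots are the nodes in $|z|\le\rho$. Its degree is $O(\log n)$, so $1\preceq|\gamma_n|$ on $|z|=2\rho$. Hence the analytic function $z^m\psi_n/\gamma_n$ has modulus $\preceq\eta_n$ inside this circle. Suppose that more than $m$ nodes lie in $|z|\le2\delta_n$, and let $\zeta\ne0$ have the largest modulus among them. By \eqref{weights},
\[
|\zeta|^m|\beta_\zeta|=|(z^m\psi_n)'(\zeta)|\preceq\eta_n|\gamma_n'(\zeta)|\le\eta_n(2|\zeta|)^m .
\]
Thus $|\beta_\zeta|\preceq\eta_n$, and \eqref{keyeq} gives $1\le n^C\delta_n^{1/2}$. This is false for large $n$.

Secondly, write $q_n=b_nv_n$, where the roots of the monic polynomial $b_n$ are the nodes in $|z|\le2\delta_n$. Let $|z|,|z'|\le\delta_n$. A root of $v_n$ contributes a factor at most $3$ to $|v_n(z')/v_n(z)|$, and a factor $1+O(\delta_n)$ if its modulus exceeds $\rho$. So $|v_n(z')|\preceq|v_n(z)|$. If $z'$ attains the maximum in \eqref{psilow}, then \eqref{disc} gives
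\[
|v_n(z')|\ge|q_n(z')|=|\psi_n(z')/r_n(z')|\ge\sqrt{\eta_n}\,e^{a'n-o(n)} .
\]
The same lower bound therefore holds throughout $|z|\le\delta_n$. The functions $\tilde f=z^mf$ and $b_n\pi_n$ are analytic in this disc, and by \eqref{ident} and \eqref{disc},
\begin{equation}\label{small}
|b_n\tilde f-z^m\,b_n\pi_n|=|z^mr_n/v_n|\le e^{-2a'n+o(n)}\qquad\text{for }|z|\le\delta_n .
\end{equation}
If $m=0$, then $b_n=1$ and we are done.

Finally, let $m\ge1$, so that $\tilde f(0)\ne0$. Divide \eqref{small} by $\tilde f$ and apply Cauchy's estimate. The coefficients of $1,z,\dots,z^{m-1}$ in $b_n$ have modulus at most $e^{-2a'n+o(n)}$. As $b_n$ is monic of degree at most $m$, its degree is $m$ and its roots have modulus at most $e^{-2an/m}$. On $|z|=\delta_n$ we have $|z^mb_n|=e^{-o(n)}$, so \eqref{small} gives \eqref{pade}. It follows that
\[
b_n\pi_n-\tilde f=b_n(\pi_n-f)+(b_n-z^m)f
\]
tends to zero uniformly on this circle, and hence inside it. At a root $\zeta$ of $b_n$ we get $w_\zeta b_n'(\zeta)\to\tilde f(0)$, while $|b_n'(\zeta)|\le1$.
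\end{proof}

Combining these propositions, we obtain the main result on Prony's method.

\begin{thm}\label{main}
Let $B$ be any bounded operator and let $x$ be admissible. Almost surely, the sets $Z_{2n}$ of Step II recover the spectrum outside the convex hull of the essential spectrum of $B$. If $B$ is similar to a normal operator, they recover the spectrum outside $K_0$.
\end{thm}

\begin{proof}
Apply Proposition \ref{local} to the countably many observable eigenvalues outside $K$ and to all rational values of $a$. Let $F$ be as in Definition \ref{defrec}. Choose a good domain $G\supset F$ with $\overline G\cap K=\emptyset$, and let $k=\deg\mu_G$ and $c=\inf_Fg^G>0$. For large $n$, the nodes within $2\delta_n$ of the observable eigenvalues in $G$ are kept in Step II, and they form the required clusters.

Any other node $\zeta\in F$ satisfies $|\mu_G(\zeta)|\ge\delta_n^k$. By Propositions \ref{key} and \ref{few}, $\eta_n\preceq|\beta_\zeta|$. Hence \eqref{weights} and \eqref{rdecay} give
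\[
|w_\zeta|\preceq\delta_n^{-2k}e^{-2c(n-k)} .
\]
For large $n$ all such nodes are deleted.
\end{proof}

\section{Recovery of the continuous spectrum in the case of a normal evolution operator.}\label{sec4}

A convolution operator on $\ell^2(\ZZ^d)$ usually has no eigenvalues at all. We now show that the same algorithm sees the continuous spectrum.

Let $B$ be normal with spectral resolution $E$, and write $A=\langle\cdot,v\rangle$. Put $\nu=\langle E(\cdot)v,v\rangle$, so that $\|p\|^2=\int|p|^2d\nu$. The \emph{observable spectrum} is $\Sigma=\supp\nu$. Let $\widehat\Sigma$ be the union of $\Sigma$ and the bounded components of its complement.

The key point is that $\pi_n$ has polynomial size even on circles that cross the spectrum.

\begin{lem}\label{cross}
Fix $\lambda\in\CC$ and $\tau>0$. There are nonrandom circles $\Gamma_n$, with center $\lambda$ and radii in $[8\tau,16\tau]$, such that almost surely $\int_{\Gamma_n}|\pi_n|^{1/2}|dz|\preceq1$.
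\end{lem}

\begin{proof}
Let $p_j$ be the orthonormal polynomials of $\nu$. The measure $\sum_{j<n}|p_j|^2\nu$ has mass $n$. Divide $\{8\tau\le|t-\lambda|<16\tau\}$ into $2n$ annuli of equal width. One of them has mass at most $\frac12$. Let $\Gamma_n$ be its middle circle.

If $\deg s<n$, then $|s|^2\le\|s\|^2\sum_{j<n}|p_j|^2$. So at least half of $\int|s|^2d\nu$ comes from outside the annulus, where $|z-t|\ge2\tau/n$ for all $z\in\Gamma_n$. Thus
\begin{equation}\label{annulus}
\|s\|^2\le\frac n\tau\int|z-t|\,|s|^2d\nu\le\frac n\tau\|A\|\,\|(z-t)s^2\|,\qquad z\in\Gamma_n .
\end{equation}

With $s_z$ as in Lemma \ref{var}, put $T_n(z)=\|2s_z-(z-t)s_z^2\|_\Lambda/|\pi_n(z)|$. The number $\pi_n(z)=L(s_z)$ is a quotient of nonzero polynomials of degree at most $n+1$ in the samples. So Lemma \ref{kane} gives $\EE\,T_n(z)^{1/2}\le Cn$. By Fubini's theorem and the Borel--Cantelli lemma, almost surely $\int_{\Gamma_n}T_n^{1/2}|dz|\le n^3$ for large $n$. By \eqref{admeq} and Lemma \ref{apriori}, uniformly in $z$,
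\[
\|(z-t)s_z^2\|\preceq\|s_z\|+T_n(z)|L(s_z)|\preceq(1+T_n(z))\|s_z\| .
\]
Now \eqref{annulus} gives $|\pi_n(z)|\preceq\|s_z\|\preceq1+T_n(z)$ almost everywhere on $\Gamma_n$.
\end{proof}

\begin{thm}\label{cont}
Let $B$ be normal and let $x$ be admissible. Almost surely,
\[
\max_{\zeta\in Z_{2n}}\dist(\zeta,\widehat\Sigma)\to0\qquad\text{and}\qquad\max_{z\in\partial\widehat\Sigma}\dist(z,Z_{2n})\to0 .
\]
In particular, $Z_{2n}\to\Sigma$ in the Hausdorff metric whenever $\Sigma$ has empty interior and connected complement. This is the case for every self-adjoint $B$.
\end{thm}

\begin{proof}
Projecting onto the smallest reducing subspace that contains $v$ changes neither the samples nor admissibility. So we may assume $\sigma(B)=\Sigma$. The first limit is then Theorem \ref{main} for the sets $F=\{z:\dist(z,\widehat\Sigma)\ge\epsilon\}$.

Every point of $\partial\widehat\Sigma$ belongs to $\Sigma$ and is a limit of points $\lambda\notin\widehat\Sigma$ with rational coordinates. Fix such a $\lambda$ with $\tau=\dist(\lambda,\Sigma)<\frac1{10}$. By compactness, it suffices to show that almost surely $Z_{2n}$ meets the disc $D=\{|z-\lambda|<20\tau\}$ for all large $n$.

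The Taylor coefficients of $f$ at $\lambda$ are $c_k=(-1)^kA(\lambda-B)^{-k-1}x$. We claim that almost surely
\begin{equation}\label{taylor}
|c_k|\ge(3\tau)^{-k}\qquad\text{for all large }k .
\end{equation}
Since $\lambda\notin\widehat\Sigma$, there is a polynomial $p$ with $p(\lambda)=1$ and $|p|\le\frac12$ on $\Sigma$. The polynomial $\big((1-p^{k^2})/(\lambda-t)\big)^{k+1}$ has degree $O(k^3)$ and differs from $(\lambda-t)^{-k-1}$ by $o(1)$, uniformly on $\Sigma$. The norm of $(\lambda-t)^{-k-1}$ in $L^2(\nu)$ is at least $c(2\tau)^{-k}$. By \eqref{admeq}, the standard deviation of $c_k$ is therefore at least $(5\tau/2)^{-k}$ for large $k$. So $|c_k|<(3\tau)^{-k}$ has probability $O((5/6)^k)$, which proves \eqref{taylor}.

Suppose that $Z_{2n}\cap D=\emptyset$ for infinitely many $n$. For these $n$, every node in $D$ has $|w_\zeta|<e^{-\sqrt n}$. Put
\[
\tilde\pi_n(z)=\pi_n(z)-\sum_{\zeta\in D}\frac{w_\zeta}{z-\zeta},
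\]
which is analytic in $D$. The integrals $\int_{\Gamma_n}|z-\zeta|^{-1/2}|dz|$ are uniformly bounded, so Lemma \ref{cross} gives $\int_{\Gamma_n}|\tilde\pi_n|^{1/2}|dz|\le n^C$. By subharmonicity, $|\tilde\pi_n|\le n^{C'}$ for $|z-\lambda|\le4\tau$.

On the other hand, Proposition \ref{local} with $m=0$ gives
\[
|f-\tilde\pi_n|\le e^{-2an}+n\delta_n^{-1}e^{-\sqrt n}\qquad\text{for }|z-\lambda|=\delta_n .
\]
Take $k=\lceil\log^2n\rceil$, so that $\delta_n^{-k}=e^{O(\log^4n)}$. Cauchy's estimates for $\tilde\pi_n$ and for $f-\tilde\pi_n$ yield $|c_k|\le n^{C'}(4\tau)^{-k}+o(1)$. This contradicts \eqref{taylor}.
\end{proof}

\begin{exmp}
Let $B$ be a discrete Schr\"odinger operator on $\ell^2(\ZZ^d)$ with an arbitrary bounded real potential, and let $x\in\ell^2(\ZZ^d)$ be the state of Example \ref{exadm}. From the readings $(B^\ell x)(0)$ alone, the algorithm recovers the support of the spectral measure at the origin, whatever its spectral type. If instead $B$ is the convolution with a finitely supported filter whose symbol is real and nonconstant, then $Z_{2n}$ converges to the range of the symbol, which is all of $\sigma(B)$.
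\end{exmp}

\section{The limits of spectral recovery}\label{sec5}

We now allow any method. The convex hull in Theorem \ref{main} then disappears, and so does the need for a Gaussian state. As in \cite[Proposition 2.5]{AK}, the exceptional states lie in proper subspaces.

Let $\GG$ be the countable family of domains that are unions of a set $\{|z|>R\}\cup\{\infty\}$, $R\in\NN$, and finitely many open discs with rational centers and radii. It is closed under finite unions. For $G\in\GG$ and integers $k\ge0$, $M\ge1$, let $\FF(G,k,M)$ consist of the functions $\Phi/\mu$ such that $\mu$ is monic of degree $k$ with roots in $\{|z|\le M\}$, and $\Phi$ is analytic in $G\cap\CC$ with $|\Phi(z)|\le M(1+|z|)^{k-1}$.

We identify a function $\sum y_\ell z^{-\ell-1}$ with the sequence $(y_\ell)$. By Montel's theorem, each class $\FF(G,k,M)$ is compact in the product topology. The union $\FF(G)$ of these classes over $k$ and $M$ is a linear space. Write $f_x(z)=A(z-B)^{-1}x$. Then
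\[
V_G=\{x\in H:\ f_x\in\FF(G)\}
\]
is a linear subspace of $H$ and a countable union of closed sets.

The domain $G$ may cut through $K_0$. So the continuation of $f_x$ from infinity through $G$ could reach $U$ on another sheet, with other poles. The next lemma excludes this for typical $x$.

\begin{lem}\label{sheet}
If $V_G=H$, then for every $x\in H$ the continuation $\tilde f_x$ of $f_x$ to $G$ agrees with $f_x$ on $G\cap U$.
\end{lem}

\begin{proof}
By Baire's theorem, one of the closed sets $\{x:f_x\in\FF(G,k,M)\}$ has an interior point. Every vector is a multiple of a difference of two of its elements. Hence every $\tilde f_x$ has at most $2k$ poles, counted with multiplicity.

Let $z_0\in(G\cap U)\setminus\sigma(B)$, and let $d_x$ be the germ of $\tilde f_x-f_x$ at $z_0$. It is linear in $x$. The identity $f_{Bx}=zf_x-Ax$ persists under continuation, so $d_{Bx}=zd_x$. Thus $d_x=(z-z_0)^jd_{(B-z_0)^{-j}x}$ vanishes at $z_0$ to order at least $j-2k$, for every $j$. So $d_x=0$.
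\end{proof}

\subsection{A universal rule}
List the classes as $\FF_i=\FF(G_i,k_i,M_i)$, $i=1,2,\dots$, with $k_i\le i$. The following rule is in the spirit of Gold's identification by enumeration \cite{Go}.

\medskip
\emph{Step I}. Let $S_0$ be the set of all sequences that begin with $y_0,\dots,y_{N-1}$. For $i=1,\dots,N$, \emph{accept} $i$ and put $S_i=S_{i-1}\cap\FF_i$ if this intersection is nonempty. Otherwise put $S_i=S_{i-1}$. Choose $f_N\in S_N$.

\emph{Step II}. For each accepted $i$, regard $f_N$ as a function on $G_i$. Take those of its poles, with multiplicity, that lie in no $G_{i'}$ with $i'<i$ accepted. Output the multiset $Z_N^*$ of all poles so obtained.
\medskip

\begin{thm}\label{univ}
Let $B$ be any bounded operator and $A$ any sampler. For every $x\in H$ outside a countable union of proper $F_\sigma$ subspaces, the multisets $Z_N^*$ recover the spectrum outside $K_0$. The same holds almost surely for a white state.
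\end{thm}

\begin{proof}
Exclude the subspaces $V_G\ne H$, and the kernels of $A(B-\lambda)^{m(\lambda)-1}P_\lambda$ for observable $\lambda$. By Lemma \ref{sheet}, the function $f=f_x$ then has two properties:
\begin{itemize}
\item[(a)] it has a pole of order exactly $m(\lambda)$ at each $\lambda\in U$;
\item[(b)] whenever $f\in\FF(G)$, its continuation to $G$ agrees with $f$ on $G\cap U$.
\end{itemize}

For a white state, (a) was noted in Section \ref{sec2}. To check (b), suppose first that $V_G\ne H$. Choose a real unit vector $\alpha\in\ell^2$ with $\Lambda\alpha\notin V_G$. Given the part of $\xi$ orthogonal to $\alpha$, at most one value of its coordinate along $\alpha$ puts $f$ in the linear space $\FF(G)$. So almost surely $f\notin\FF(G)$. Now suppose that $V_G=H$. By Lemma \ref{sheet}, the event $f\in\FF(G)$ and the difference of the two functions in (b) do not depend on $x_0$ or on any finite set of the $\xi_j$. By Kolmogorov's zero-one law, either the event is null or the difference is almost surely a fixed function. The difference changes sign with $\xi$, so this function is zero.

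The rest of the proof uses only (a) and (b). Call $i$ \emph{true} if $f\in\FF_i$. For each $i$ and all large $N$, the index $i$ is accepted if and only if it is true. Indeed, if $i$ is not true, the closed set $\FF_i$ misses $S_0$ for large $N$. If $i$ is true and no smaller untrue index is accepted, then $f\in S_{i-1}\cap\FF_i$.

Given $F$ as in Definition \ref{defrec}, choose $G\in\GG$ with $F\subset G$, $\overline G\subset U\cup\{\infty\}$ and $\partial G\cap\sigma(B)=\emptyset$. Such domains exhaust $U\cup\{\infty\}$. Define $g^G$ and $\mu=\mu_G$ as before, and put $k=\deg\mu$ and $\Phi=\mu f$. Then $f\in\FF(G,k,M)=\FF_j$ for some $M$ and $j$. By (b), $f\in\FF(G_i\cup G)$ for each true $i\le j$. So for large $N$ we have $f_N\in\FF_j$, and $f_N$ is single valued on $G_i\cup G$ for each accepted $i\le j$. Consequently $Z_N^*\cap G$ is the multiset of poles of $f_N=\Phi_N/\mu_N$ in $G$, where $\deg\mu_N=k$.

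The function
\[
D_N=\Phi_N\mu-\Phi\mu_N=\mu\mu_N(f_N-f)
\]
is bounded on bounded parts of $G$, uniformly in $N$, and it is $O(z^{2k-N-1})$ at infinity. By the maximum principle, $|D_N|\le Ce^{-(N-2k)g^G}$.

Let $\lambda$ be a root of $\mu$ and let $0<a<g^G(\lambda)$. By (a), $\Phi(\lambda)\ne0$. So the first $m(\lambda)$ Taylor coefficients of $\mu_N=(\Phi_N\mu-D_N)/\Phi$ at $\lambda$ are $O(e^{-aN})$. Since $\deg(\mu_N-\mu)<k$, Hermite interpolation gives $\mu_N\to\mu$. Thus $\mu_N$ has a monic factor of degree $m(\lambda)$ whose roots tend to $\lambda$, and the cofactor is bounded away from zero near $\lambda$. The lower Taylor coefficients of this factor are then $O(e^{-aN})$, and its roots are within $O(e^{-aN/m(\lambda)})$ of $\lambda$.

Finally, $\Phi_N=(D_N+\Phi\mu_N)/\mu\to\Phi$ on a small circle around $\lambda$, and hence inside it. So these roots are not cancelled, and they are exactly the poles of $f_N$ in $G$. Letting $G$ increase gives \eqref{rate}.
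\end{proof}

\begin{rem}
The exceptional set in Theorem \ref{univ} is meagre. It is also shy in the sense of \cite{HSY}, which is the usual substitute for Lebesgue measure zero in infinite dimensions. The rule shows what the samples determine and is not meant for computation. We make no claim about Prony's method inside the convex hull of $K_0$ for general $B$, apart from Proposition \ref{few}.
\end{rem}

\subsection{Optimality}
The exponent in Theorems \ref{main} and \ref{univ} cannot be improved for simple eigenvalues, even when $B$ is normal and known up to one eigenvalue. Let $K$ be any compact set of positive capacity with connected complement, and let $\omega$ be its equilibrium measure. On $H=\CC\oplus L^2(\omega)$ put
\[
B_\lambda(c,u)=(\lambda c,\,tu),\qquad A(c,u)=c+\int u\,d\omega,\qquad\lambda\notin K .
\]
The essential spectrum of $B_\lambda$ is $\supp\omega$, and its Green function equals $g_K$ outside $K$.

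\begin{thm}\label{lower}
Let $x$ be standard complex white noise on $H$. Let $Z_N$ be any sets of at most $N^2$ points that depend measurably on $y_0,\dots,y_{N-1}$. Then for Lebesgue almost every $\lambda\notin K$, the samples of $B_\lambda$ almost surely satisfy
\[
\liminf_{N\to\infty}\dist(\lambda,Z_N)^{1/N}\ge e^{-g_K(\lambda)} .
\]
\end{thm}

\begin{proof}
Let $p_j$ be the orthonormal polynomials of $\omega$. Knowing the first $N$ samples is the same as knowing
\[
L(p_j)=c\,p_j(\lambda)+\xi_j,\qquad j<N,
\]
where $c,\xi_0,\xi_1,\dots$ are independent standard complex Gaussians. We condition on $c$ and write $\PP_\lambda$ for the resulting law.

Let $\omega_z$ be the harmonic measure of the complement of $K$, so that $\omega_\infty=\omega$. By Harnack's inequality, $\omega_z\le C\omega$ locally uniformly in $z\notin K$. The maximum principle and Jensen's inequality give
\[
\log|p_j(z)|-jg_K(z)\le\int\log|p_j|\,d\omega_z\le\tfrac12\log C .
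\]
Fix a closed square $Q_0$ that misses $K$ and a number $b>\max_{Q_0}g_K$, and put $\epsilon=e^{-bN}$. By Cauchy's estimate, the Euclidean distance $d$ between the means of $\PP_\lambda$ and $\PP_{\lambda'}$ tends to zero, uniformly for $\lambda,\lambda'\in Q_0$ with $|\lambda-\lambda'|\le\epsilon$. The likelihood ratio has second moment $e^{2d^2}$. So for large $N$ and every event $E$ we have $\PP_\lambda(E)^2\le2\PP_{\lambda'}(E)$.

Divide $Q_0$ into equal squares of side between $\epsilon/2$ and $\epsilon$, and let $E_\lambda=\{\dist(\lambda,Z_N)\le\epsilon N^{-3}\}$. The $\epsilon N^{-3}$-neighborhood of $Z_N$ has area at most $\pi\epsilon^2N^{-4}$. So on a small square with center $\lambda'$, the average over $\lambda$ of $\PP_{\lambda'}(E_\lambda)$ is at most $4\pi N^{-4}$. The average of $\PP_\lambda(E_\lambda)$ over $Q_0$ is therefore $O(N^{-2})$. By the Borel--Cantelli lemma, for almost every $\lambda\in Q_0$ we have almost surely $\dist(\lambda,Z_N)>N^{-3}e^{-bN}$ for large $N$. It remains to integrate over $c$ and to let $Q_0$ and $b$ run through countable families.
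\end{proof}

\begin{exmp}\label{hole}
An eigenvalue in a hole of the essential spectrum cannot be recovered in general, even from all the samples. On $\CC\oplus\ell^2(\ZZ)$, let $B_\lambda$ be the direct sum of a number $\lambda$ with $|\lambda|<1$ and the left shift, and let $A(c,u)=c+u(0)$. This operator is normal, and $\lambda$ is an isolated simple eigenvalue whose eigenvector is seen by $A$. The samples are $y_\ell=c\lambda^\ell+u(\ell)$. Let $(c,u)$ be standard complex white noise. Since $(c\lambda^\ell)_{\ell\ge0}\in\ell^2$, the Cameron--Martin theorem shows that the law of $(y_\ell)$ has the same null sets as the law of $(u(\ell))_{\ell\ge0}$, for every $\lambda$. So no function of the samples equals $\lambda$ almost surely for two different values of $\lambda$.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{ACKM} A.~Aldroubi, C.~Cabrelli, I.~Krishtal, and U.~Molter, \emph{Dynamical sampling: a survey}, arXiv:2511.10769.

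\bibitem{ADK} A.~Aldroubi, J.~Davis, and I.~Krishtal, \emph{Dynamical sampling: time-space trade-off}, Appl. Comput. Harmon. Anal., 34 (2013), pp.~495--503.

\bibitem{AK} A.~Aldroubi and I.~Krishtal, \emph{Krylov subspace methods in dynamical sampling}, arXiv:1412.1538.

\bibitem{AM} H.~Arbabi and I.~Mezi\'c, \emph{Ergodic theory, dynamic mode decomposition and computation of spectral properties of the Koopman operator}, arXiv:1611.06664.

\bibitem{BY} L.~Baratchart and M.~Yattselev, \emph{Multipoint Pad\'e approximants to complex Cauchy transforms with polar singularities}, J. Approx. Theory, 156 (2009), pp.~187--211.

\bibitem{BH} R.~Beinert and M.~Hasannasab, \emph{Phase retrieval and system identification in dynamical sampling via Prony's method}, arXiv:2103.10086.

\bibitem{CT} J.~Cheng and S.~Tang, \emph{Estimate the spectrum of affine dynamical systems from partial observations of a single trajectory data}, arXiv:2105.02945.

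\bibitem{DV} S.~Dostoglou and P.~Valettas, \emph{On the clustering of Pad\'e zeros and poles of random power series}, arXiv:2401.11532.

\bibitem{Go} E.~M.~Gold, \emph{Language identification in the limit}, Information and Control, 10 (1967), pp.~447--474.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.

\bibitem{HSY} B.~R.~Hunt, T.~Sauer, and J.~A.~Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc., 27 (1992), pp.~217--238.

\bibitem{Ka} D.~M.~Kane, \emph{A small PRG for polynomial threshold functions of Gaussians}, in Proc. 52nd IEEE Symposium on Foundations of Computer Science, 2011.

\bibitem{Kt} T.~Kato, \emph{On an inequality of Hardy, Littlewood, and P\'olya}, Adv. Math., 7 (1971), pp.~217--218.

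\bibitem{KP} I.~A.~Krishtal and G.~E.~Pfander, \emph{Prony's method in Banach modules}, arXiv:2403.18966.

\bibitem{Lu} D.~S.~Lubinsky, \emph{Divergence of complex rational approximations}, Pacific J. Math., 108 (1983), pp.~141--153.

\bibitem{Mi} J.~Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc., 15 (1964), pp.~275--280.

\bibitem{Po} Ch.~Pommerenke, \emph{Pad\'e approximants and convergence in capacity}, J. Math. Anal. Appl., 41 (1973), pp.~775--780.

\bibitem{Ra} E.~A.~Rakhmanov, \emph{On the convergence of Pad\'e approximants in classes of holomorphic functions}, Math. USSR-Sb., 40 (1981), pp.~149--155.

\bibitem{Rn} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge Univ. Press, 1995.

\bibitem{St} H.~Stahl, \emph{The convergence of Pad\'e approximants to functions with branch points}, J. Approx. Theory, 91 (1997), pp.~139--204.

\bibitem{T} S.~Tang, \emph{System identification in dynamical sampling}, arXiv:1502.02741.

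\end{thebibliography}

\end{document}
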